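# A Separated Swarm with Room to Turn Passes a Trapezoid Virtual Tube Containing Obstacles Exactly When Each Robot Can Pass Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Bai and Quan proposed a controller that leads a speed-constrained swarm through a trapezoid virtual tube with circular obstacles. They restrict the wall angles and the obstacle layout, and leave the turning radius constraint open. This paper treats robots of safety radius $r$ and minimum turning radius $R$, with any positive speed interval (even a single speed), any trapezoid and any compact obstacle set. Under conditions on the initial state, the swarm can pass if and only if each robot could pass alone. A controller without communication achieves this from a shared map, a shared clock and each robot's own pose.

For equal initial headings, either of two conditions suffices: (a) the spacing exceeds $2r$ and the turning centers have clearance above $3R+3r$, by a known margin; (b) the spacing is at least $Cr$ and that clearance is at least $R+Cr$, for a large absolute constant $C$. Unequal headings need extra spacing. The spacing in (a) and the coefficient of $R$ in (b) are optimal. With local sensing, a connected starting region, and somewhat more spacing and clearance than in (a), a second controller finishes in time linear in the number of robots. We also show that the earlier theorem does not hold as stated, so some added initial condition is unavoidable.

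## I. Introduction

### A. Background

A virtual tube is a region that confines a swarm on its way to an opening. When the tube narrows or contains obstacles, some robots must wait for others. This is hard for fixed-wing aircraft, which can neither stop nor turn sharply. It is hardest when neighboring aircraft are much closer together than their turning radius and the gaps ahead are too narrow to circle in.

### B. Existing Strategies for the Passing-through Problem

Gao, Bai and Quan [1], building on [2], use a saturated potential field for single integrators with speeds in $[v_{\min},v_{\max}]$. They cover each circular obstacle by a triangle and split the remaining space into smaller trapezoids. Their Theorem 2 asserts safe passage if these trapezoids are large enough and their converging walls obey an angle bound. That bound tends to zero as $v_{\max}/v_{\min}\to1$. Later work reduces congestion by planning speed and density [3] or by shaping the distribution of the swarm [4].

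For vehicles with bounded curvature, Pallottino et al. [5] assign disjoint reserved discs containing the turning circles. They prove safety and check arrival probabilistically. R3R [6] uses communication and separated loiter sets to prove safety among obstacles, but can deadlock. The vector field of [7] handles constant speed and circular obstacles and is validated by simulation and experiment. A common turn is used as an evasive maneuver in [8], and loiter circles are flown in phase in [9].

For centrally planned discs that can stop and move in any direction, separation and clearance assumptions are known to guarantee a solution [10]–[13]. In particular, Farhana, Filtser and Goldshtein [12] show that spacing $2r$ and clearance $2r$ suffice in polygonal domains when each robot has its own path. To our knowledge, the literature has no such result for swarms with a minimum speed and bounded curvature among arbitrary obstacles.

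### C. Motivation and Contribution

A swarm cannot pass unless each robot could pass alone. We show that this necessary condition can replace all the conditions that [1] places on the tube and the obstacles. The price is a common clock and initial spacing and clearance conditions. The contributions are as follows.

- **An exact criterion (Theorem 1).** Under Assumptions 1–4, a distributed controller keeps the swarm safe at constant speed and bounded curvature, and delivers every robot that could pass alone. Gaps along the way may be far narrower than a turning circle. Under these assumptions, this answers the turning radius question in the conclusion of [1].
- **Optimal constants (Proposition 1).** For equal headings, one case of Theorem 1 allows any spacing above $2r$. The other needs only clearance $R+O(r)$, at spacing $O(r)$. The coefficient of $R$ cannot be lowered.
- **Linear time (Theorem 2).** If the robots start near a connected lattice region, with more spacing and clearance than in the first case, a local feedback rule gives a passing time linear in the swarm size. For a fixed exit width, no controller is sublinear.
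- **A correction (Proposition 2).** A two-robot example satisfies the hypotheses of [1, Theorem 2] but not its conclusion.

We borrow several ideas. Steering the turning center is from [5], and circling in phase is from [8], [9]. Moving along the boundary of the occupied region and taking over a path at its last blocked point go back to [10], [11]. Waiting robots step aside for a moving one in [12], [13]. Lemma 4 achieves this for robots that cannot stop, using the argument of the Lovász local lemma [14].

## II. Problem Formulation

### A. Robot Model

Write $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=(-\sin\theta,\cos\theta)$. There are $M$ robots, with positions $p_i$ and headings $\theta_i$ satisfying

$$\dot p_i=v_ie(\theta_i),\qquad \dot\theta_i=v_i\kappa_i,\qquad v_{\min}\le v_i\le v_{\max},\qquad |\kappa_i|\le 1/R. \tag{1}$$

Here $0<v_{\min}\le v_{\max}$ and $R>0$. The safety area of a robot is the closed disc of radius $r$ about $p_i$. Its (left) *turning center* is $c_i=p_i+Re^\perp(\theta_i)$. From this definition,

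$$\dot c_i=v_i(1-R\kappa_i)\,e(\theta_i), \tag{2}$$

$$|p_i-p_j|\ge|c_i-c_j|-R\min\{2,|\theta_i-\theta_j|\}. \tag{3}$$

Thus the center rests during a left turn of radius $R$ and moves with the robot during straight flight.

**Remark 1.** Every trajectory of (1) is also a trajectory of the single integrator in [1] and obeys its speed constraints.

### B. Trapezoid Virtual Tube Model

The tube $\mathcal T$ is any closed trapezoid. One base is the *finishing line* and the other is the *rear base*. The first coordinate vector $e_1$ is normal to the bases and points toward the finishing line. The obstacles form any compact set $\mathcal O$. Let $\mathcal B$ be the union of $\mathcal O$, the two legs and the rear base.

The *clearance* $d(x)$ is the distance from $x$ to the complement of $(\operatorname{int}\mathcal T)\setminus\mathcal O$. It is 1-Lipschitz. A motion is *safe* if the robots still in the tube always satisfy

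$$|p_i-p_j|>2r\quad(i\ne j),\qquad \operatorname{dist}(p_i,\mathcal B)>r.$$

An *exit path* is the path of a single robot obeying (1) that starts in $\mathcal T$, stays more than $r$ from $\mathcal B$, and ends on first reaching the finishing line. It can be flown at any permitted speed. A robot *can pass alone* if an exit path starts at its initial position and heading.

### C. Problem Formulation

Fix a margin $\eta>0$.

**Assumption 1.** With initial headings taken in $(-\pi,\pi]$, all $i\ne j$ satisfy
$$|c_i(0)-c_j(0)|\ge 2r+10\eta+R\min\{2,|\theta_i(0)-\theta_j(0)|\}.$$
For equal headings this reads $|p_i(0)-p_j(0)|\ge2r+10\eta$, whatever $R$ is.

**Assumption 2.** One of the following holds.

- (a) $d(c_i(0))\ge3R+3r+11\eta$ for all $i$.
- (b) $\eta\ge2000r$, and $d(c_i(0))\ge R+r+4\eta$ for all $i$.

**Assumption 3.** As in [1], a robot is removed when it reaches the finishing line.

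**Assumption 4.** Each robot knows its own pose, the time, and a common plan prepared from the map and the parameters. The plan depends neither on $M$ nor on the initial state.

The problem is to design one control law, used by all robots without messages or identifiers, that takes the swarm safely to the finishing line whenever any control can.

## III. Controller Design within a Trapezoid Virtual Tube with Arbitrary Obstacles

### A. Preliminaries

All robots fly at one fixed speed $v\in[v_{\min},v_{\max}]$. Put
$$a=2r+7\eta,\qquad \ell=2\pi R+2\eta,\qquad \tau=\ell/v.$$

*1) Laps.* Let $w=(w_1,w_2)$ with $|w|\le\eta$. The *lap* $\mathcal L(w)$ starts at heading $0$. It consists of four straight pieces of lengths
$$\tfrac12(\eta+w_1),\quad\tfrac12(\eta+w_2),\quad\tfrac12(\eta-w_1),\quad\tfrac12(\eta-w_2),$$
each followed by a left quarter turn of radius $R$. Every lap lasts $\tau$ and restores the heading. By (2), it moves the center by $w$.

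All robots start their laps at the same instants. We use three maneuvers.

- A robot *waits* by flying $\mathcal L(0)$.
- It *drifts* along a curve of length $\lambda$ by flying $\lceil\lambda/\eta\rceil$ laps, each beginning and ending with its center on the curve.
- It *joins* an exit path whose initial turning center equals its own. In place of a lap, it turns left with radius $R$ until the headings agree, and then follows the path. This turn takes less than $\tau$.

A robot *holds at* $x$ while it flies a lap or a joining turn that began with center $x$.

**Lemma 1.** A robot holding at $x$ stays within $R+2\eta$ of $x$. In particular, its clearance exceeds $r$ if $d(x)>R+r+2\eta$. Two robots holding at points at least $a$ apart stay more than $2r$ apart.

*Proof.* The straight length $\psi$ flown since the lap began lies in $[0,2\eta]$, so the center moves by at most $2\eta$. After time $t$ the heading is $(vt-\psi)/R$, so two headings differ by at most $2\eta/R$. By (3), the two robots are at least $a-4\eta-2\eta>2r$ apart. $\square$

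*2) Alignment of the headings.* Let $N_0=\lceil\pi R/\eta\rceil$ and $h_i=R(\theta_i(0)+\pi)/(4N_0)$. Robot $i$ repeats $4N_0$ times a straight piece of length $h_i$ followed by a left quarter turn. It then keeps turning left until time $T_0=(2N_0+3)\pi R/v$. All these turns have radius $R$.

**Lemma 2.** Under Assumption 1, suppose that $d(c_i(0))>R+r+\eta$ for all $i$. Then the alignment is safe, and at time $T_0$ robot $i$ has center $c_i(0)$ and heading $0$ modulo $2\pi$.

*Proof.* See Appendix A. $\square$

### B. Distributed Controller Design

Each robot first aligns its heading. It then uses one lap to move its center to a nearest node of $\eta\mathbb Z^2$, called its *home*.

The plan lists a finite set of nodes $U=\{u_1,\dots,u_K\}$ and gives them consecutive time slots. Each slot is a whole number of laps, long enough for the maneuvers described below. The robot with home $u_k$, if there is one, leaves during slot $k$. After the last slot, any remaining robot waits. The slots are designed separately for the two cases of Assumption 2.

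*1) Case (a): going around the swarm.* Put $\rho=R+a$. Let $U$ consist of the nodes $u$ such that $d(u)\ge3R+3r+10\eta$ and some exit path comes within distance $\rho$ of $u$.

**Lemma 3.** For every nonempty $V\subseteq U$ there are a node $u\in V$, an exit path $\Gamma$, and a curve $\gamma$ of finite length from $u$ to the initial turning center of $\Gamma$, such that

1. $d\ge R+r+3\eta$ on $\gamma$;
2. $\operatorname{dist}(\gamma,u')\ge\min\{a,|u-u'|\}$ for all $u'\in V$;
3. $\operatorname{dist}(\Gamma,V)\ge\rho$.

*Proof.* See Appendix B. $\square$

Apply Lemma 3 successively to $V=U\setminus\{u_1,\dots,u_{k-1}\}$ to obtain $u_k,\gamma_k,\Gamma_k$. In slot $k$, the robot with home $u_k$ drifts along $\gamma_k$ and joins $\Gamma_k$. All others wait.

*2) Case (b): going through the swarm.* Now there may be no room to go around. Instead, every other robot makes way by small changes to its laps.

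**Lemma 4.** Suppose that $\eta\ge2000r$. Let $P(t)$ be a trajectory of (1) with speed $v$, defined on a time interval contained in $n$ consecutive laps. For every $u\in\mathbb R^2$ there are points $z_0,\dots,z_n$ within $\eta/2$ of $u$ with the following property. A robot that starts with center $z_0$ and flies $\mathcal L(z_1-z_0),\dots,\mathcal L(z_n-z_{n-1})$ is always more than $2r$ from $P(t)$.

*Proof.* See Appendix C. $\square$

Let $U$ consist of the nodes within $\eta$ of the initial turning center of some exit path. Order them arbitrarily, and fix one such path $\Gamma_k$ for each $u_k$.

In the first lap of slot $k$, the robot with home $u_k$ moves its center to that of $\Gamma_k$. It then joins $\Gamma_k$. Its trajectory $P_k$ from the start of the joining turn is determined by the plan.

Every other robot applies Lemma 4 to $P_k$ and its own home. It moves to $z_0$ in the first lap, flies the laps given by the lemma, and returns home in one further lap. It does this whether or not $u_k$ is occupied.

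### C. Convergence Analysis

**Theorem 1.** Under Assumptions 1–4, suppose that the robots use the controller of Section III-B for a case of Assumption 2 that holds. Then

1. the motion is safe for all $t\ge0$, with constant speed $v$ and curvature at most $1/R$;
2. every robot that can pass alone reaches the finishing line by a time depending only on the map and on $R,r,\eta,v$.

Consequently, some control of (1), centralized or not, takes the whole swarm through safely if and only if each robot can pass alone. In that case this controller does so.

*Proof.* See Appendix D. $\square$

**Corollary 1.** Consider the single integrators of [1], with any $0<v_{\min}\le v_{\max}$. Under Assumptions 3 and 4, suppose that (i) the initial safety areas are disjoint; (ii) $d(p_i(0))>3r$ for all $i$; (iii) each robot has a continuous path to the finishing line that stays more than $r$ from $\mathcal B$. Then, for all sufficiently small $R$ and $\eta$, the controller of case (a) takes the swarm through safely.

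*Proof.* Assign heading $0$ to all robots. Assumptions 1 and 2(a) hold for small $R$ and $\eta$. By compactness, each path in (iii) can be replaced by a polygonal one that begins along $e_1$ and has no reversal. For small $R$, rounding its corners gives an exit path. Apply Theorem 1 and Remark 1. $\square$

**Remark 2.** Corollary 1 does not improve the clearance $2r$ of the centralized planner [12]. It adds the speed constraint and distributed execution. Preparing our plan requires finitely many single-robot path planning queries, and we make no claim about their computational cost.

## IV. Switching Logic for Passing in Linear Time

The preceding controller senses no other robot, so it spends a slot even on an empty node. Local sensing removes this waste.

### A. Starting Region, Gate and Taxiway

Let $A\subset a\mathbb Z^2$ be a finite set, connected by lattice edges, on which
$$d\ge3R+3a+r+3\eta.$$
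It may wind around obstacles. Let $H$ be its diameter as a graph. Let $\Gamma$ be an exit path, of length $|\Gamma|$ and parametrized by arc length, that comes within $R+3a$ of $A$. Choose $b\ge0$ such that

$$|\Gamma(s)-\Gamma(s')|>4R+4a\quad\text{whenever }|s-s'|>b. \tag{4}$$

The choice $b=|\Gamma|$ always works. If the heading of $\Gamma$ stays within $\vartheta<\pi/2$ of $e_1$, so does $b=(4R+4a)/\cos\vartheta$.

Let $q$ be the last point of $\Gamma$ within $R+3a$ of $A$. Let $u\in A$ satisfy $|q-u|=R+3a$, and let $c$ be the turning center of $\Gamma$ at $q$. Then

$$\operatorname{dist}(c,A)\ge3a,\qquad|c-u|\le2R+3a. \tag{5}$$

Round each coordinate of $c$ toward that of $u$ to get $z\in a\mathbb Z^2$. Since $|z-c|<\sqrt2a$, we have $z\notin A$. Go from $u$ to $z$ horizontally and then vertically, and continue straight to $c$. This curve lies in the axis-parallel rectangle with opposite corners $u,c$. Its length is at most $\|c-u\|_1\le3R+5a$.

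The last node of $A$ on this curve is the *gate* $g$, and the part after $g$ is the *taxiway*. Fix a shortest-path tree of $A$ rooted at $g$, and order the children of each node.

### B. Switching Logic Design

After the alignment, time is divided into periods of
$$N=\lceil(3R+5a)/\eta\rceil+\lceil b/\ell\rceil+2$$
laps. Each robot rounds the coordinates of $c_i(0)$ to the nearest multiples of $a$, with ties rounded up. In the first period it moves its center to that node in $N$ equal steps. At the start of each later period it applies this rule.

- At the gate, it drifts along the taxiway and joins $\Gamma$ at $q$.
- At any other node, it drifts to the parent if the parent is vacant and no earlier sibling is occupied.

It waits during any remaining laps of the period.

**Theorem 2.** Under Assumptions 1, 3 and 4, suppose that (i) the plan contains $A,\Gamma,b$ as above; (ii) each $c_i(0)$ rounds to a node of $A$, and $\|c_i(0)-c_j(0)\|_\infty\ge a$ for $i\ne j$; (iii) each robot senses the relative positions of robots within distance $2a$. Then the switching logic is safe, and all robots reach the finishing line by time

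$$(H+2M+2)N\tau+|\Gamma|/v. \tag{6}$$

Under (ii), a suitable $\Gamma$ exists as soon as one robot can pass alone.

*Proof.* The alignment is safe by Lemma 2. By (5) and the clearance of $A$, every point at which a robot later holds has $d\ge R+r+3\eta$. So only distances between robots need checking.

If two coordinates differ by at least $a$, their rounded values differ by at least $a$ in the same direction. So do their linear interpolations. Lemma 1 therefore covers the first period, which ends with the robots at distinct nodes.

Suppose that a later period starts with the remaining robots at distinct nodes of $A$, and with all departed robots either removed or more than $b$ beyond $q$ along $\Gamma$. The remaining robots have equal headings, so their relative positions are differences of nodes. The departed ones are at least $R+3a$ from $A$ and cannot be mistaken for them. Hence (iii) suffices to apply the rule.

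Robots moving within $A$ have distinct, vacant targets. If the gate is occupied, nobody enters it, and the taxiway contains no other node of $A$. Thus the lattice edges and nodes used by different robots are disjoint, and hence at least $a$ apart. The segment $[z,c]$ is at least $3a-\sqrt2a-a/2>a$ from the nodes and edges of $A$. Lemma 1 now separates all holding robots.

A robot on $\Gamma$ beyond $q$ is at least $3a-a/2-2\eta>2r$ from every robot holding on a node or edge of $A$. A robot holding on the taxiway is within $4R+3a+2\eta$ of $q$. By (4), it is more than $a-2\eta>2r$ from all earlier departures. Two robots on $\Gamma$ differ in arc length by at least $N\ell>b$, so (4) separates them too. Finally, the choice of $N$ ensures that the departing robot ends the period removed or more than $b$ beyond $q$. Safety follows by induction.

The time bound is a standard pipelining argument. Number the later periods $n=0,1,\dots$. Let $x_k(n)$ be the $k$th smallest tree depth of a robot at the start of period $n$, giving departed robots depth $-\infty$. We claim that

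$$x_k(n)\le H+2(k-1)-n. \tag{7}$$

This holds for $n=0$. Assume it for $n$, and order the robots by depth, with moving robots first among equal depths. If the $j$th robot moves or has departed, its new depth is at most $H+2(j-1)-(n+1)$. Otherwise it is blocked by a robot at its parent or by a moving sibling, which precedes it in the order. Its depth is then at most
$$x_{j-1}(n)+1\le H+2(j-1)-(n+1).$$
Applying this to all $j\le k$ proves (7) for $n+1$.

All robots have therefore departed after $H+2M-1$ later periods. Adding $T_0\le(N_0+2)\tau\le2N\tau$, the first period and the flight along $\Gamma$ gives (6). $\square$

## V. Lower Bounds and Comparison

### A. Capacity of the Finishing Line

**Lemma 5.** If a safe motion with speeds at most $v_{\max}$ takes $M$ robots to a finishing line of length $w_{\rm f}$ by time $T$, then
$$M\le(w_{\rm f}/r+1)(v_{\max}T/r+1).$$

*Proof.* Divide the set of pairs (exit point, exit time) into half-open cells of size $r\times(r/v_{\max})$. Two robots exiting in the same cell would be less than $2r$ apart at the earlier exit time. $\square$

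Thus, for a fixed exit width, the linear dependence on $M$ in (6) cannot be improved.

### B. Optimality of the Clearance

**Proposition 1.** Fix $r$, the speed interval, $\lambda\in(0,1)$ and $\sigma>2r$. For every sufficiently large $R$ there are an obstacle-free tube and an initial state with equal headings, spacing at least $\sigma$ and $d(c_i(0))\ge\lambda R$, such that each robot can pass alone but the swarm cannot pass safely.

*Proof.* Put $\varepsilon=(1-\lambda)/7$. Take a tube symmetric about $y=0$ whose half-width decreases from $(1-\varepsilon)R$ at $x=0$ to $2r$ at $x=L$. We choose $L$ large after $R$. Place robots with heading $0$ on a square grid of spacing $\sigma$ in
$$R\le x\le\varepsilon L,\qquad-(1-3\varepsilon)R\le y\le-(1-4\varepsilon)R,$$
starting from a corner. Then $M\ge(\varepsilon L-R)\varepsilon R/\sigma^2$.

The half-width there is at least $(1-2\varepsilon)R$, and the centers have $3\varepsilon R\le y\le4\varepsilon R$. Since $1-6\varepsilon>\lambda$, we get $d(c_i(0))\ge\lambda R$ for large $L$. A lone robot can reach the axis by two opposite arcs of radius $R$, with $|y|$ decreasing and $x$ advancing by less than $2R$. It can then follow the axis. For large $R$ and $L$ this is an exit path.

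Now consider any exit path with initial heading $0$, and let $\alpha=\arccos\varepsilon$. While $|\theta|<\alpha$, we have $dx/ds>\varepsilon$, so this part has length at most $L/\varepsilon$. Suppose $|\theta|$ first equals $\alpha$ at arc length $s_0$, and by symmetry let $\theta(s_0)=\alpha$. Then $s_0\ge R\alpha$. If the path continued to $s_0+R\alpha$, we would have
$$\sin\theta(s_0+s)\ge\sin(\alpha-|s|/R)\qquad(|s|\le R\alpha).$$
Then $y$ would increase by at least $2R(1-\cos\alpha)$. This is the greatest width of the tube, which is impossible.

Every robot must therefore exit by time $(L/\varepsilon+2R)/v_{\min}$. If $R>5\sigma^2v_{\max}/(\varepsilon^3rv_{\min})$, this contradicts Lemma 5 for large $L$. $\square$

Take equal headings, spacing $20002r$ and a fixed speed interval. Theorem 1 in case (b) and Proposition 1 show that the clearance threshold for our criterion is then $(1+o(1))R$ as $R/r\to\infty$.

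### C. Comparison with the Earlier Theorem

We use the simulation speeds of [1]: $v_{\min}=0.5$, $v_{\max}=3.5$, a guidance term of norm $2$, and an avoidance term of norm at most $1.5$. Legs at $30^\circ$ satisfy the angle condition of [1], since $4\sin15^\circ<1.5$. With such legs, its controller always has forward velocity at least $\sqrt3-1.5>0$.

**Proposition 2.** There is an obstacle-free instance satisfying the hypotheses of [1, Theorem 2] in which each of two single integrators can pass alone, but no safe motion of the pair takes either one through. The conclusion of that theorem fails for this instance.

*Proof.* Let $r=1$ and
$$\mathcal T=\{(x,y):0\le x\le2.6,\ |y|\le1.1+(3-x)/\sqrt3\}.$$
Start the robots at $(1.01,\pm1.05)$. Their safety areas are disjoint and inside $\mathcal T$. The axis is more than $1.15$ from both leg lines. Hence the size conditions of [1] hold with its parameters $r_{\rm a}=1.1$ and $k_{\rm t}=1.02$, and a lone robot can move to the axis and follow it out.

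In a safe motion, until a robot first reaches $x=2$, both lie in
$$\{1\le x\le2,\ |y|\le1.1-(x-1)/\sqrt3\}.$$
By convexity, a point on the side $x=2$ is within $\sqrt{1+(2.2-1/\sqrt3)^2}<2$ of every point of this set. So neither robot can reach $x=2$ safely.

The safety conditions of [1] do not mention the rear base. However, its controller only moves the robots forward, so the same argument applies to it. $\square$

Extra spacing and clearance do not repair that controller. Extend the same tube backward to length $L$. It holds on the order of $L^2$ robots at any fixed spacing and clearance. The controller of [1] would deliver them in time $O(L)$, whereas Lemma 5 permits only $O(L)$ robots in that time. It is therefore unsafe for large $L$, on instances that Corollary 1 solves.

## VI. Conclusions

Under Assumptions 1–4, a swarm with bounded speed and curvature can cross a trapezoid tube with arbitrary obstacles exactly when each robot can cross alone, and no communication is needed. For equal headings, one initial condition attains the optimal spacing and another attains the asymptotically optimal clearance. Under the additional hypotheses of Theorem 2, local sensing gives a time linear in $M$.

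We do not know whether spacing arbitrarily close to $2r$ and clearance $R+O(r)$ suffice together. The constants in case (b) are too large for practical use. The results are theoretical and assume an exact model and clock, so robustness to disturbances remains open.

## Appendix A: Proof of Lemma 2

We have $0<h_i\le\eta/2$. By (2), the center runs $N_0$ times around a square of side $h_i$. It stays within $\eta$ of $c_i(0)$ and returns there. Hence $d(p_i)>r$ throughout.

The total straight length is $R(\theta_i(0)+\pi)$. The angle turned by time $T_0$ is therefore $2\pi(N_0+1)-\theta_i(0)$. This exceeds $2\pi N_0$, so the maneuver fits in the time allowed, and the final heading is $2\pi(N_0+1)$.

Let $y_i(s)$ be the length flown in turns within the first $s$ units of path. Suppose $\Delta=\theta_i(0)-\theta_j(0)\ge0$. The function $y_i$ is obtained from $y_j$ by inserting pauses of total length $4N_0(h_i-h_j)=R\Delta$. Since $y_j$ is nondecreasing and 1-Lipschitz, $0\le y_j-y_i\le R\Delta$. Thus
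$$\theta_i-\theta_j=\Delta-(y_j-y_i)/R\in[0,\Delta].$$
Now (3) and Assumption 1 give $|p_i-p_j|\ge2r+8\eta$. $\square$

## Appendix B: Proof of Lemma 3

Let $W$ be the union of the closed discs of radius $\rho$ about the nodes of $V$. It lies in the interior of $\mathcal T$. By the definition of $U$, some exit path meets $W$. Let $q$ be its last point in $W$, and let $\Gamma$ be the part from $q$ onward. This gives property 3. Let $c$ be the initial turning center of $\Gamma$, so that $|c-q|=R$.

Let $W_1$ be the component of $W$ containing $q$, and let $\Omega$ be the unbounded component of $\mathbb R^2\setminus W_1$. The complement of $\operatorname{int}\mathcal T$ is connected and misses $W_1$, so the finishing line lies in $\Omega$. After $q$, the path $\Gamma$ avoids $W_1$ and ends in $\Omega$. Hence $q\in\partial\Omega$.

Choose $u\in V\cap W_1$ with the largest first coordinate. The ray beyond $u+\rho e_1$ in direction $e_1$ misses $W_1$, so $u+\rho e_1\in\partial\Omega$.

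We use a classical fact [15]: every component of the complement of a compact connected plane set has a connected boundary. Here $\Omega$ is the unbounded face of a finite arrangement of circles. Its boundary is therefore a connected union of finitely many circular arcs. Let $\gamma$ consist of the segment from $u$ to $u+\rho e_1$, a path of finite length in $\partial\Omega$ to $q$, and the segment from $q$ to $c$.

Every point of $\gamma$ is within $\rho+R=2R+2r+7\eta$ of $V$. This gives property 1.

For property 2, consider the three parts in turn. Along the first, the distance to each node of $V\cap W_1$ is nondecreasing, by the choice of $u$. This part lies in $W_1$, so it is more than $\rho$ from the other nodes of $V$. The second part lies in $\partial W_1$ and is at least $\rho$ from $V$. The third is at least $\rho-R=a$ from $V$. $\square$

## Appendix C: Proof of Lemma 4

Extend $P$ by straight flight to cover all $n$ laps. Let $D$ be the closed disc of diameter $\eta$ about $u$. Choose $z_0,\dots,z_n$ independently and uniformly in $D$. Let $E_k$ be the event that the robot comes within $2r$ of $P(t)$ in lap $k$. It depends only on $z_{k-1}$ and $z_k$.

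Fix $w=z_k-z_{k-1}$. In lap $k$ the robot is at $z_{k-1}+Q(t)$, where $Q$ is the lap $\mathcal L(w)$ started with center $0$. So $E_k$ occurs exactly when $z_{k-1}$ is within $2r$ of the curve $X=P-Q$. We bound the area of such points in $D$.

*Straight pieces of $Q$.* These give four arcs of $X$ of total length at most $4\eta$. The $2r$-neighborhood of an arc of length $\lambda$ has area at most $4r\lambda+4\pi r^2$. They contribute at most $16r\eta+16\pi r^2\le17r\eta$.

*Quarter turns of $Q$.* Let $\theta_P,\theta_Q$ be the headings, and put
$$\alpha=(\theta_Q-\theta_P)/2,\qquad\beta=(\theta_Q+\theta_P)/2.$$
Then
$$\dot X=2v\sin\alpha\,(\sin\beta,-\cos\beta).$$
During a quarter turn, $\dot\theta_Q=v/R\ge|\dot\theta_P|$. Hence $\alpha$ and $\beta$ are nondecreasing, and their increments sum to $\pi/2$. So $\alpha$ crosses at most one multiple of $\pi$, and $\beta$ crosses at most one multiple of $\pi/2$. The turn therefore splits into at most three intervals on which both coordinates of $X$ are monotone.

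Each resulting arc lies on the graph of a 1-Lipschitz function over one of the two diagonal directions. A point within $2r$ of that graph is within $2\sqrt2r$ of it in the direction perpendicular to the diagonal. Such points occupy area at most $4\sqrt2r\eta<6r\eta$ in $D$. The four turns contribute at most $72r\eta$.

The total is at most $89r\eta$ for every $w$. Integrating over $|w|\le\eta$ gives
$$\Pr(E_k)\le\frac{\pi\eta^2\cdot89r\eta}{(\pi\eta^2/4)^2}=\frac{1424\,r}{\pi\eta}<\frac14 .$$

Let $f_k$ be the probability that none of $E_1,\dots,E_k$ occurs, with $f_{-1}=f_0=1$. The event $E_k$ is independent of $(E_1,\dots,E_{k-2})$, so
$$f_k\ge f_{k-1}-f_{k-2}/4.$$
By induction, $f_k\ge f_{k-1}/2$. Hence $f_n>0$, and a suitable sequence exists. $\square$

## Appendix D: Proof of Theorem 1

All maneuvers have speed $v$ and curvature at most $1/R$. The alignment is safe by Lemma 2, and the lap to the homes is safe by Lemma 1. Each home is less than $\eta$ from the corresponding $c_i(0)$. The homes of different robots are therefore at least $2r+8\eta=a+\eta$ apart, and waiting at home is safe.

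*Case (a).* Every home has $d\ge3R+3r+10\eta$. If robot $i$ can pass alone, its exit path starts within $R+\eta\le\rho$ of its home, so its home belongs to $U$.

Suppose that the robots with homes $u_1,\dots,u_{k-1}$ have exited when slot $k$ begins, and that $u_k$ is occupied. By Lemma 1 and property 1 of Lemma 3, the departing robot stays more than $r$ from $\mathcal B$ until it is on $\Gamma_k$. Its whole trajectory in the slot is thus an exit path.

Consider a waiting robot with home $u'\in U$. Property 2 and Lemma 1 separate the two robots during the drift and the joining turn. Afterwards, property 3 keeps them at least $\rho-R-2\eta>2r$ apart.

If instead $u'\notin U$, then no exit path comes within $\rho$ of $u'$. The same lower bound then holds throughout the slot. So the slot is safe, and the departing robot exits before it ends.

*Case (b).* If robot $i$ can pass alone, its own exit path shows that its home is in $U$. Robot $i$ only holds at points less than $2\eta$ from $c_i(0)$, where $d>R+r+2\eta$. Otherwise it is on an exit path. So it stays more than $r$ from $\mathcal B$.

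In the first lap of a slot, all robots hold at their homes. In the later laps, those that remain hold within $\eta/2$ of their homes, hence at points at least $a$ apart. Lemma 1 separates them from one another, and Lemma 4 separates them from the departing robot. That robot exits within the slot.

In both cases there are finitely many slots, whose lengths are fixed by the plan. This proves statements 1 and 2. Conversely, in any safe motion that delivers the whole swarm, each robot traces an exit path and so can pass alone. $\square$
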